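# COMPLEX STABILITY MARGINS AND POLYNOMIAL TIME COMPLEMENTARITY OVER PRODUCTS OF CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT—The linear complementarity problem over a product of convex cones is studied for real matrices which need not be positive semidefinite under any diagonal scaling.

Suppose that the matrix keeps the P-property in complex space, with a given margin $\varepsilon$. Over polyhedral cones given by generators, with rational data, the problem is then solved exactly in time polynomial in the input length and $1/\varepsilon$. Over arbitrary closed convex cones, given smoothed projections, it is solved approximately by a Newton method, with a number of steps polynomial in the dimension, $1/\varepsilon$, a smoothing constant, and the logarithms of the norms of the data and the inverse accuracy.

If the matrix keeps the P-property for triples of vectors, the polyhedral problem is solved in polynomial time with no margin.

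**1. Introduction.** Let $X=X_1\times\dots\times X_n$, where $X_i=R^{k_i}$, and let $N=\sum k_i$. The blocks of a vector $z$ and of a matrix $M$ are written $z_i$ and $M_{ij}$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. A *product cone* is a set $P=P_1\times\dots\times P_n$, where each $P_i\subset X_i$ is a closed convex cone. Its *polar* is $P^*=\{w;\ z\in P\Rightarrow(z,w)\ge0\}$.

We consider the following

*Complementarity Problem:* Given a real $N\times N$ matrix $M$, a vector $q$ and a product cone $P$, find $z$ such that

$$z\in P,\qquad q+Mz\in P^*,\qquad (z,q+Mz)=0. \tag{1}$$

When every $P_i$ is the half line, (1) is the real linear complementarity problem. When every $P_i$ is a sector in $C=R^2$, it includes the complex problem of McCallum [14]. Berman [3] formulated the problem over general cones. He proved that over a polyhedral cone a feasible problem with positive semidefinite $M$ is solvable, and pointed to other families of matrices for which the theory should extend.

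The main such family is that of the P-matrices. For these the real problem has exactly one solution, but no polynomial algorithm is known. Interior point methods are polynomial in the input length and in the *handicap* of $M$ [12], [13], which can be exponentially large [11]. E.-Nagy and Végh [9] recently replaced the handicap by its best value under diagonal scaling. That value can also be exponential.

The purpose of this paper is to show that the question changes when the real problem is also well posed in complex space.

An $m$-tuple of vectors of $X$ is regarded as one vector $z$ with blocks $z_i\in X_i^m$, and $M$ acts on each of its members. For $\varepsilon\ge0$ we write $M\in\mathcal P_m(\varepsilon)$ if for every nonzero $m$-tuple $z$, with $w=Mz$, there is an index $i$ such that

$$(1+\varepsilon)\,|z_i-w_i|<|z_i+w_i| . \tag{2}$$

We call $\varepsilon$ the *margin*, and write $\mathcal P_m=\mathcal P_m(0)$. For $\varepsilon=0$, (2) says that $(z_i,w_i)>0$. Thus, for scalar blocks, $\mathcal P_1$ is the class of P-matrices. A pair of real vectors is a complex vector, so $\mathcal P_2$ consists of the real matrices that keep the P-property in complex space. (A complex matrix is treated as a real one through $C^k=R^{2k}$. Its tuples are then tuples of complex vectors.)

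In Section 2, these classes are characterized by unique solvability, and are shown to contain matrices that no scaling makes positive semidefinite.

In Section 3, it is proved that every $M\in\mathcal P_2(\varepsilon)$, $0<\varepsilon\le1$, has a scaling with handicap $O(n^6/\varepsilon^6)$. For $\mathcal P_1(\varepsilon)$ the best handicap can be exponential, even when $\varepsilon$ is constant.

In Section 4, it is proved that every $M\in\mathcal P_3$ has a scaling with handicap $O(n^2N^4)$, whatever its entries are.

In Section 5, these bounds yield exact algorithms over products of polyhedral cones. For $\mathcal P_2(\varepsilon)$ they also yield a Newton method over arbitrary product cones. The exponents are large, and no attempt is made to reduce them. The class $\mathcal P_2$ without margin is not settled.

**2. Unique solvability and the classes $\mathcal P_m$.** The first theorem is essentially known. It explains the definition.

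THEOREM 1. *The following are equivalent:*

(a) $M\in\mathcal P_m$.

(b) *Problem* (1) *for $m$-tuples has exactly one solution for every $q$ and every product of closed convex cones $P_i\subset X_i^m$.*

(c) *It has at most one solution whenever each $P_i$ is generated by one vector.*

**Proof.** (a)⇒(b). By compactness, $\max_i(z_i,(Mz)_i)\ge\alpha|z|^2$ for some $\alpha>0$. Thus $z\mapsto q+Mz$ is a uniform P-function on the product, and (b) follows from [10, Proposition 3.5.10].

(b)⇒(c) is clear.

(c)⇒(a). Suppose $z\ne0$ and $(z_i,(Mz)_i)\le0$ for all $i$. Take $P_i=R_+z_i$ and $q=-Mz$. Then both $0$ and $z$ are solutions. □

The two solutions in the last step are the two trivial solutions noted in [3].

If $M\in\mathcal P_m(\varepsilon)$, then $I+M$ is nonsingular. Put

$$A=(I+M)^{-1}(I-M).$$

For $w=Mz$ and $p=z+w$ we have $Ap=z-w$, and

$$4(z_i,w_i)=|p_i|^2-|(Ap)_i|^2. \tag{3}$$

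So $M\in\mathcal P_m(\varepsilon)$ means that no nonzero $m$-tuple $p$ satisfies

$$|p_i|\le(1+\varepsilon)|(Ap)_i|\quad\text{for all } i. \tag{4}$$

In particular, $M\in\mathcal P_2(\varepsilon)$ if and only if

$$\det(I-\Delta A)\ne0\quad\text{for all complex block diagonal }\Delta\text{ with }\|\Delta\|\le1+\varepsilon. \tag{5}$$

This says that Doyle's structured singular value of $A$ [8] is less than $1/(1+\varepsilon)$. For scalar blocks that number is Rump's sign-complex spectral radius [16]. The use of a complex zero-free region to obtain an algorithm is familiar for partition functions [2], although the mechanism below is different.

For scalar blocks, a theorem of Barker, Berman and Plemmons [1] says that $M$ lies in every $\mathcal P_m$ if and only if $DM$ is positive definite for some positive diagonal $D$. No fixed $m$ is enough for this. The case $m=2$ is in [6, Proposition 3.7], and we include an example for all $m$.

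EXAMPLE 1. Let $r=m+1$ and $n=2r(r-1)$, with scalar blocks. For each $a<b$ take the following four pairs $(u_i,v_i)$ of unit vectors in $R^r$: the pairs $(e_a,e_b)$ and $((e_a+e_b)/\sqrt2,(e_a-e_b)/\sqrt2)$, and their reversals. Let $U,V$ have rows $u_i^T,v_i^T$. Then $U^TU=V^TV=2(r-1)I$, so $A_0=UV^T/(2r-2)$ is a partial isometry with $A_0V=U$.

Suppose an $m$-tuple satisfies $|p_i|\le|(A_0p)_i|$ for all $i$. Then equality holds throughout, and $p=VY$ for an $r\times m$ matrix $Y$. The matrix $W=YY^T$ satisfies $u_i^TWu_i=v_i^TWv_i$ for all $i$, so it is a multiple of $I$. Its rank is less than $r$, so $p=0$.

By compactness, for small $\eta>0$ the matrix $A=(1+\eta)A_0$ gives $M=(I+A)^{-1}(I-A)\in\mathcal P_m(\eta)$. For the $r$-tuple $p=V$, all the numbers (3) are negative. Hence $DM$ is not positive semidefinite for any positive diagonal $D$.

We say that $M$ has *scaled bound* $\beta\ge1$ if there are $d_1,\dots,d_n>0$ such that, for all $z\in X$ and $w=Mz$,

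$$\sum_{i:\,(z_i,w_i)<0}d_i\,|(z_i,w_i)|\ \le\ \beta\sum_{i:\,(z_i,w_i)>0}d_i\,(z_i,w_i). \tag{6}$$

For scalar blocks, (6) says that $\mathrm{diag}(d)M$ is in the class $P_*(\kappa)$ of [12], with $\beta=1+4\kappa$. The least such $\kappa$ is the handicap of $\mathrm{diag}(d)M$. The case $\beta=1$ is positive semidefiniteness.

**3. Matrices with a margin in complex space.** In this section $M\in\mathcal P_2(\varepsilon)$ and $0<\varepsilon\le1$. Let $\mathcal S$ be the set of *real* block diagonal matrices of norm at most 1. For $\Delta\in\mathcal S$ put

$$R(\Delta)=(I-A\Delta)^{-1}A,\qquad h_{ij}=\max_{\Delta\in\mathcal S}\|R_{ij}(\Delta)\| .$$

The inverse exists by (5). We use two identities. First,

$$y=R(\Delta)e\iff y=Ap,\ \text{ where } p=\Delta y+e. \tag{7}$$

Second,

$$R(\Delta')-R(\Delta)=R(\Delta')(\Delta'-\Delta)R(\Delta)=R(\Delta)(\Delta'-\Delta)R(\Delta'). \tag{8}$$

The maxima defining $h_{ij}$ and $h_{ji}$ may be attained at different matrices. Complex space allows both matrices to be used at once.

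LEMMA 1. *For all $i,j$, we have $h_{jj}\le1/\varepsilon$ and $h_{ij}h_{ji}\le1/\varepsilon^2$.*

**Proof.** Suppose $h_{jj}>1/\varepsilon$. Then there are $\Delta\in\mathcal S$ and $e\ne0$, supported on block $j$, such that $y=R(\Delta)e$ satisfies $|e|\le\varepsilon|y_j|$. The vector $p$ in (7) is nonzero and satisfies (4), a contradiction.

Now let $i\neq j$ and suppose $h_{ij}h_{ji}>1/\varepsilon^2$. Choose $e$ on block $j$, $e'$ on block $i$, and $\Delta,\Delta'\in\mathcal S$, so that $y=R(\Delta)e$ and $y'=R(\Delta')e'$ satisfy

$$|e|=1,\qquad |y_i|=h_{ij},\qquad |e'|=\varepsilon h_{ij},\qquad |y'_j|=h_{ji}|e'| .$$

Then $|e'|=\varepsilon|y_i|$ and $|e|\le\varepsilon|y'_j|$. So in every block, the pair $(e,e')$ has norm at most $\varepsilon$ times that of the pair $(y,y')$. By (7), the nonzero pair $(\Delta y+e,\ \Delta'y'+e')$ satisfies (4), a contradiction. □

LEMMA 2. *For every $\Delta\in\mathcal S$ and all $i,l,k$,*

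$$\|R_{il}(\Delta)\|\,\|R_{lk}(\Delta)\|\le(32/\varepsilon)\,h_{ik}.$$

**Proof.** Write $R=R(\Delta)$. Choose unit vectors $e,f$ such that $x=R_{lk}e$ and $y=R_{il}^Tf$ have norms $\|R_{lk}\|$ and $\|R_{il}\|$. We may assume that $x,y\ne0$. One of the two matrices $U=\pm yx^T/(|x||y|)$ satisfies $|y^T(U-\Delta_l)x|\ge|x||y|$.

Let $t=\varepsilon/8$. Let $E$ equal $t(U-\Delta_l)$ on the diagonal block $l$, and zero elsewhere. Then $\Delta+E\in\mathcal S$ and $\|E\|\le2t$. Applying (8) twice, $R'=R(\Delta+E)$ satisfies

$$R'-R=RER+RER'ER.$$

By Lemma 1, $\|R'_{ll}\|\le1/\varepsilon$. Therefore

$$2h_{ik}\ge|f^T(R'_{ik}-R_{ik})e|\ge(t-4t^2/\varepsilon)|x||y|=\frac{\varepsilon}{16}|x||y| .\qquad\square$$

The main step is to remove the requirement that both factors in Lemma 2 use the same $\Delta$. The result is an approximate triangle inequality. It resembles the exact one for circuit ratios in linear programming [7], which is also used there to construct a scaling.

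THEOREM 2. *Let $M\in\mathcal P_2(\varepsilon)$, $0<\varepsilon\le1$, and let $T=320\,n^2/\varepsilon^3$. Then*

$$h_{ij}h_{jk}\le T\,h_{ik}\quad\text{for all } i,j,k. \tag{9}$$

*Consequently the weights $s_i^*=\max(1,h_{i1},\dots,h_{in})$ satisfy*

$$\|R_{ij}(\Delta)\|\,s_j^*\le T\,s_i^*\quad\text{for all }\Delta\in\mathcal S\text{ and all } i,j. \tag{10}$$

**Proof.** Choose $\Delta,\Delta'\in\mathcal S$ with $\|R_{jk}(\Delta)\|=h_{jk}$ and $\|R_{ij}(\Delta')\|=h_{ij}$.

Start with $\Gamma=\Delta$. As long as there is an index $l$ such that

$$\Gamma_l\ne\Delta'_l\quad\text{and}\quad h_{jl}\|R_{lk}(\Gamma)\|\le h_{jk}/(4n),$$

replace $\Gamma_l$ by $\Delta'_l$. The test always refers to the current $\Gamma$. There are at most $n$ replacements. By (8), each changes $R_{jk}(\Gamma)$ by at most $2h_{jl}\|R_{lk}(\Gamma)\|\le h_{jk}/(2n)$ in norm.

Let $\Gamma$ now be the final matrix, and let $V=\{l;\ \Gamma_l\ne\Delta_l'\}$. Then

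$$h_{jk}\le2\|R_{jk}(\Gamma)\|,\qquad\qquad h_{jk}\le4n\,h_{jl}\|R_{lk}(\Gamma)\|\quad(l\in V). \tag{11}$$

By (8) again,

$$h_{ij}=\|R_{ij}(\Delta')\|\le\|R_{ij}(\Gamma)\|+2\sum_{l\in V}\|R_{il}(\Gamma)\|\,h_{lj}.$$

Multiply by $h_{jk}$ and use (11) in each term:

$$h_{ij}h_{jk}\le2\|R_{ij}(\Gamma)\|\|R_{jk}(\Gamma)\|+8n\sum_{l\in V}\|R_{il}(\Gamma)\|\|R_{lk}(\Gamma)\|\,h_{jl}h_{lj}.$$

By Lemmas 1 and 2, the right side is at most

$$(32/\varepsilon)(2+8n^2/\varepsilon^2)\,h_{ik}\le Th_{ik}.$$

This proves (9). Finally, $h_{ij}\le s_i^*$, and $h_{ij}h_{jk}\le Ts_i^*$ for every $k$. This gives (10). □

THEOREM 3. *Every $M\in\mathcal P_2(\varepsilon)$, $0<\varepsilon\le1$, has scaled bound $(nT)^2=(320\,n^3/\varepsilon^3)^2$.*

**Proof.** Given $z$ and $w=Mz$, let $p=z+w$ and $y=Ap$. Choose $\Delta\in\mathcal S$ as follows. If $|p_i|\le|y_i|$, let $\Delta_iy_i=p_i$. Otherwise let $\Delta_iy_i=(|y_i|/|p_i|)p_i$.

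Put $e=p-\Delta y$. In the first case $e_i=0$. In the second case, by (3),

$$|e_i|^2=(|p_i|-|y_i|)^2\le4(z_i,w_i).$$

By (7), $y=R(\Delta)e$. With $d_i=(s_i^*)^{-2}$, inequality (10) gives

$$\sum d_i|y_i|^2\le(nT)^2\sum d_i|e_i|^2.$$

Since $-4(z_i,w_i)\le|y_i|^2$, this implies (6). □

Notice that the bound depends neither on the entries of $M$ nor on the dimensions of the blocks. Pairs of vectors were needed only in the second part of Lemma 1. The next example shows that they cannot be dispensed with. It uses the skew-symmetric sign matrix, a standard example in Rump's theory [15].

EXAMPLE 2. Let $n=2r$, with scalar blocks. Let $A_{lt}=\frac12\,\mathrm{sign}(l-t)$ and $M=(I+A)^{-1}(I-A)$. The formula $c_l=\sum_{t\le l}p_t-\sum_{t>l}p_t$ identifies vectors $p$ with sequences $c_0,\dots,c_n$ satisfying $c_n=-c_0$. We have

$$p_l=(c_l-c_{l-1})/2,\qquad (Ap)_l=(c_l+c_{l-1})/4 .$$

If a real vector satisfies (4) with $\varepsilon<1$, then consecutive $c_l$ have the same sign or are both zero. This forces $c=0$. Thus $M\in\mathcal P_1(\varepsilon)$ for every $\varepsilon<1$.

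Now take $c=(-1,1,3,\dots,3^{r-1},3^{r-1},\dots,3,1)$. The numbers (3) equal $1$ at $l=1$, equal $-9^{r-1}/4$ at $l=r+1$, and vanish elsewhere. Extending $c$ by $c_{l+n}=-c_l$ and shifting it by $r$ places exchanges these two indices. Multiplying the two instances of (6) shows that every scaled bound is at least $3^{n-2}/4$.

**4. Matrices with the P-property for triples.** The margin of a matrix in $\mathcal P_2$ may be exponentially small in the input length. We now show that one more vector removes all dependence on it.

THEOREM 4. *Every $M\in\mathcal P_3$ has scaled bound $2^{34}n^2N^4$.*

We first introduce notation. For a nonsingular real block diagonal matrix $B$, put

$$M_B=B^TMB,\qquad C(B)=2(I+M_B)^{-1}-I.$$

Given $a\in X$, let $c=C(B)a$, $z=B(I+M_B)^{-1}a$ and $w=Mz$. Then

$$a=B^{-1}z+B^Tw,\qquad c=B^{-1}z-B^Tw,\qquad |a_i|^2-|c_i|^2=4(z_i,w_i). \tag{12}$$

The inverse above exists because $M_B\in\mathcal P_1$. Also, $M_B$ is a P-matrix in the ordinary sense, since a positive block product $(x_i,(M_Bx)_i)$ contains a positive term.

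With $\alpha$ as in the proof of Theorem 1, (12) gives

$$|c|^2-|a|^2\le4\|M\||z|^2\le(\|M\|/\alpha)|a|^2.$$

So the following numbers are finite:

$$g_{ij}=\sup_B\|C_{ij}(B)\|\quad(i\ne j),\qquad g_{ii}=1.$$

Taking $a$ supported on block $i$ in (12) shows that $\|C_{ii}(B)\|\le1=g_{ii}$.

LEMMA 3. *Let $i,k,l$ be distinct. If $B$ and $B'$ differ only in block $l$, then*

$$\|C_{ik}(B)-C_{ik}(B')\|\le2k_l\,g_{il}g_{lk}.$$

**Proof.** Multiplying $B_l$ on the right by an orthogonal matrix does not change $C_{ik}$. By the singular value decomposition of $B_l^{-1}B_l'$, we may therefore assume that $B'_l$ is obtained from $B_l$ by multiplying its $k_l$ columns by positive numbers. It suffices to show that rescaling one column changes $C_{ik}$ by at most $2g_{il}g_{lk}$.

Let $u$ be the coordinate vector of this column, and multiply the column by $d^{-1/2}$, where $d>0$. Let $C$ be the resulting matrix, and put

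$$Q=(M_B+I+(d-1)uu^T)^{-1}.$$

For unit vectors $f$ on block $i$ and $e$ on block $k$, we have

$$f^TCe=2f^TQe,\qquad f^TCu=2\sqrt d\,f^TQu,\qquad u^TCe=2\sqrt d\,u^TQe.$$

Since $M_B$ is a P-matrix, $\det Q^{-1}=\xi+\zeta d$ with $\xi,\zeta>0$. By Cramer's rule, $(\xi+\zeta d)Qu$ and $(\xi+\zeta d)u^TQ$ do not depend on $d$. Hence $\varphi(d)=f^TCe$ satisfies

$$\varphi'(d)=-2(f^TQu)(u^TQe)=\frac{\gamma}{(\xi+\zeta d)^2}$$

for a constant $\gamma$. The total variation of $\varphi$ on $(0,\infty)$ is $|\gamma|/(\xi\zeta)$. At $d=\xi/\zeta$,

$$g_{il}g_{lk}\ge|f^TCu|\,|u^TCe|=2d|\varphi'(d)|=|\gamma|/(2\xi\zeta).\qquad\square$$

We need the following theorem of Rump [15], [16]. *Let $E$ be a real square matrix such that no real $x\neq0$ satisfies $|x_s|\le|(Ex)_s|$ for all $s$. Then the geometric mean of the absolute values of the entries of $E$ along any cycle is at most $3+2\sqrt2$.* We use only that this constant is less than 6.

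LEMMA 4. *Let $i_1,\dots,i_\ell$ be distinct, with $\ell\ge2$ and subscripts taken modulo $\ell$. Let $B^1,B^2,B^3$ be nonsingular block diagonal matrices, and let $r(1),\dots,r(\ell)\in\{1,2,3\}$. Then*

$$\prod_t\|C_{i_{t+1}i_t}(B^{r(t)})\|\le6^\ell .$$

**Proof.** Choose unit vectors $e_t$ on block $i_t$ and $f_{t+1}$ on block $i_{t+1}$ such that $f_{t+1}^TC(B^{r(t)})e_t$ equals the $t$-th factor. Define an $\ell\times\ell$ matrix by

$$E_{st}=f_s^TC(B^{r(t)})e_t\ \text{ if } r(s-1)=r(t),\qquad E_{st}=0\ \text{ otherwise.}$$

The factors in the product are the entries $E_{t+1,t}$.

Suppose that $x\ne0$ satisfies $|x_s|\le|(Ex)_s|$ for all $s$. For $r=1,2,3$ put

$$a^r=\sum_{t:\,r(t)=r}x_te_t,\qquad c^r=C(B^r)a^r.$$

Since $(Ex)_s=f_s^Tc^{r(s-1)}$, we have

$$\sum_r|a^r_{i_s}|^2=x_s^2\le(Ex)_s^2\le\sum_r|c^r_{i_s}|^2 .$$

On the remaining blocks all the $a^r$ vanish. By (12), the corresponding nonzero triple $z$ satisfies $(z_i,w_i)\le0$ for every $i$. This contradicts $M\in\mathcal P_3$. So Rump's theorem applies to $E$. □

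**Proof of Theorem 4.** Put $\lambda=8N$ and $\Lambda=12^3\lambda^2<2^{17}N^2$. Consider a closed walk $i_1\to\dots\to i_\ell\to i_1$, with repetitions allowed. Step $t$ has weight $\omega_t=g_{i_{t+1}i_t}$. We claim that

$$\prod_t\omega_t\le12^3\Lambda^{\max(\ell-3,\,0)}. \tag{13}$$

We use induction on $\ell$. The case $\ell=1$ is clear. A step with $i_t=i_{t+1}$ can be deleted, so assume that there is none. Define

$$V_t=\{l;\ g_{i_{t+1}l}\,g_{li_t}\ge\omega_t/\lambda\}.$$

This set contains $i_t$ and $i_{t+1}$.

*Case 1. Some $l$ lies in $V_s\cap V_t$, where steps $s$ and $t$ are distinct and not cyclically adjacent.* Reroute both steps through $l$. The walk splits into the two closed walks

$$l\to i_{t+1}\to\dots\to i_s\to l,\qquad l\to i_{s+1}\to\dots\to i_t\to l.$$

Their lengths lie between $3$ and $\ell-1$, and add up to $\ell+2$. By induction,

$$\prod_t\omega_t\le\lambda^2\,12^6\Lambda^{\ell-4}=12^3\Lambda^{\ell-3}.$$

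*Case 2. The sets $V_t$ of non-adjacent steps are disjoint.* Then the $i_t$ are distinct. Give the steps colors $r(t)\in\{1,2,3\}$ so that adjacent steps have different colors. For each $t$, choose $B^{(t)}$ with

$$\|C_{i_{t+1}i_t}(B^{(t)})\|\ge\tfrac34\omega_t.$$

Sets $V_t$ of the same color are disjoint. So there are $B^1,B^2,B^3$ such that $B^{r(t)}$ agrees with $B^{(t)}$ on the blocks in $V_t$, for every $t$.

Pass from $B^{(t)}$ to $B^{r(t)}$ one block at a time. Only blocks outside $V_t$ change. By Lemma 3, the total change in $C_{i_{t+1}i_t}$ is at most $2N\omega_t/\lambda=\omega_t/4$. Thus

$$\|C_{i_{t+1}i_t}(B^{r(t)})\|\ge\omega_t/2.$$

Lemma 4 now gives $\prod\omega_t\le12^\ell$, and (13) follows.

By (13), a closed walk of length $\ell$ has weight at most $\Lambda^\ell$. Let $s_i$ be the maximum of (weight)$/\Lambda^{\text{length}}$ over all walks ending at $i$, including the empty walk. Deleting closed subwalks does not decrease this ratio, so $s_i$ is finite. Clearly $g_{ij}s_j\le\Lambda s_i$. With $d_i=s_i^{-2}$, we get

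$$\sum d_i|(C(B)a)_i|^2\le(n\Lambda)^2\sum d_i|a_i|^2\quad\text{for all } B\text{ and } a. \tag{14}$$

Finally, take $z$ such that $(z_i,w_i)\ne0$ for all $i$. Such vectors are dense, since none of these quadratic forms vanishes identically. Let $\tau_i$ be the sign of $(z_i,w_i)$. There is a symmetric positive definite matrix $B_iB_i^T$ that maps $w_i$ to $\tau_iz_i$.

With this $B$ in (12), $c_i=0$ when $\tau_i=1$, and $a_i=0$ when $\tau_i=-1$. So (14) becomes (6) with $\beta=(n\Lambda)^2$. By continuity, (6) holds for all $z$. □

The third vector was used only to color cycles of odd length. We do not know whether every $M\in\mathcal P_2$ has a scaled bound polynomial in $N$.

**5. Solvability in polynomial time.** For polyhedral cones we use the following theorem of E.-Nagy and Végh [9]. *Let $L$ be a rational matrix such that $DL\in P_*(\kappa)$ for some positive diagonal $D$. Then a real complementarity problem with matrix $L$ and rational data can be solved in time polynomial in $\kappa$ and the input length. The matrix $D$ need not be known.*

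THEOREM 5. *Let $M$ and $q$ be rational, and let $P_i=G_iR_+^{m_i}$ for given rational matrices $G_i$.*

(a) *If $M\in\mathcal P_2(\varepsilon)$ for a given $\varepsilon\in(0,1]$, then* (1) *can be solved exactly in time polynomial in the input length and $1/\varepsilon$.*

(b) *If $M\in\mathcal P_3$, then* (1) *can be solved exactly in time polynomial in the input length.*

**Proof.** Let $G=\mathrm{diag}(G_i)$ and $L=G^TMG$. A vector $z=Gx$, with $x\ge0$, solves (1) if and only if

$$G^Tq+Lx\ge0,\qquad (x,G^Tq+Lx)=0.$$

By Theorem 1, such an $x$ exists.

Let $d$ and $\beta$ be given by Theorem 3 or Theorem 4. Let $D$ give the weight $d_i$ to each generator of $P_i$. For any real $x$, put $z=Gx$ and $w=Mz$. The number $d_i(z_i,w_i)$ is the sum of the terms $x_a(DLx)_a$ over the generators of $P_i$. So (6) implies

$$x^TDLx\ \ge\ -(\beta-1)\sum_i d_i\max\{(z_i,w_i),0\}\ \ge\ -(\beta-1)\sum_a\max\{x_a(DLx)_a,0\}.$$

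Thus $DL\in P_*((\beta-1)/4)$, and the quoted theorem applies. □

For half lines, part (a) says that the real problem is polynomially solvable whenever $\det(I-\Delta A)$ has no zero in a complex polydisc of radius $1+1/\mathrm{poly}(n)$. Part (b) covers every real matrix whose problem for triples is uniquely solvable over all products of cones in $R^3$.

We turn to arbitrary product cones. Let $\Pi$ be the projection onto $P$, and let $\Phi=2\Pi-I$. This map acts block by block, and each $\Phi_i$ is nonexpansive and positively homogeneous.

By Moreau's decomposition, the pairs $z\in P$, $w\in P^*$ with $(z,w)=0$ are exactly the pairs $z=\Pi(y)$, $w=\Pi(y)-y$. Hence $z^*$ solves (1) if and only if $z^*=\Pi(y^*)$, where $y^*$ is a zero of

$$F(y)=y-A\Phi(y)-b,\qquad b=-2(I+M)^{-1}q .$$

Let $\theta\ge1$. A *$\theta$-smoothing* of $P_i$ is a differentiable nonexpansive map $\tilde\Phi_i$ such that $|\tilde\Phi_i-\Phi_i|\le\theta$ everywhere, and whose derivative is $\theta$-Lipschitz. Every cone has one with $\theta=\sqrt{k_i}$, obtained by convolving $\Phi_i$ with the standard Gaussian density.

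For the cone of positive semidefinite matrices of order $r$, including the half line, one can take $S(Y)=(Y^2+I)^{1/2}$, with $\theta=\max(2,\sqrt r)$. To check this, differentiate $S^2=Y^2+I$ in an eigenbasis of $Y$. The first derivative of $S$ multiplies entries by the numbers

$$\frac{\lambda_a+\lambda_b}{\sqrt{\lambda_a^2+1}+\sqrt{\lambda_b^2+1}}\in[-1,1],$$

where the $\lambda_a$ are the eigenvalues of $Y$. Differentiating again, and using $S\succeq I$, bounds the second derivative by 2.

The method below is a smoothing Newton method of the kind studied in [4], [5]. It corrects its scaling whenever a step reveals that the scaling is wrong, an idea used with the ellipsoid method in [9]. Put

$$H=\bigl(2(1+\|A\|)/\varepsilon\bigr)^N.$$

THEOREM 6. *Let $M\in\mathcal P_2(\varepsilon)$ for a given $\varepsilon\in(0,1]$. Let $P$ be any product cone, with a $\theta$-smoothing given for each factor. For every $\delta>0$, a point $z\in P$ within distance $\delta$ of the solution of* (1) *can be found by*

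$$O\Bigl(\theta^2n^{12}\varepsilon^{-12}\bigl(n\log H+\log(2+|b|/\delta)\bigr)\Bigr)$$

*Newton steps in exact real arithmetic, followed by one projection. Each step evaluates the smoothings and their derivatives, inverts one $N\times N$ matrix, and computes $n^2$ block norms.*

**Proof.** Let $\Delta\in\mathcal S$. By (5), the eigenvalues of $A\Delta$ have modulus less than $1/(1+\varepsilon)$. So $|\det(I-A\Delta)|\ge(\varepsilon/2)^N$. It follows that

$$\|(I-A\Delta)^{-1}\|\le H,\qquad\|R(\Delta)\|\le H,\qquad s_i^*\le H. \tag{15}$$

We may assume that $b\neq0$. Put $K=1+2nT$ and $t=1/(9K^4\theta^2)$. The method keeps weights $s_i$, a point $y$ and a number $\rho$. Write $|v|_s=\max_i|v_i|/s_i$. At the start of every phase we shall have

$$1\le s_i\le s_i^*,\qquad |F(y)|_s\le\rho. \tag{16}$$

Initially $s_i=1$, $y=0$ and $\rho=|b|$.

To *test* a matrix $\Delta\in\mathcal S$, look for $i,j$ such that $\|R_{ij}(\Delta)\|s_j>2Ts_i$. If there are such indices, replace $s_i$ by $\|R_{ij}(\Delta)\|s_j/T$, abandon the phase, and return to its starting point.

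The replacement at least doubles $s_i$. By (10), it keeps $s_i\le s_i^*$. It does not increase $|F(y)|_s$, so (16) is preserved. By (15), at most $n\log_2H$ phases are abandoned.

A *phase* first tests $\Delta=0$. It then puts

$$\sigma=\frac{\rho}{8K\theta},\qquad\Psi_i(y_i)=\sigma s_i\,\tilde\Phi_i\Bigl(\frac{y_i}{\sigma s_i}\Bigr),\qquad \tilde F(y)=y-A\Psi(y)-b.$$

It repeats the following step $\lceil20K^4\theta^2\rceil$ times: test $\Delta=\Psi'(y)\in\mathcal S$, and replace $y$ by $y+v$, where

$$v=-t(I-A\Delta)^{-1}\tilde F(y).$$

Finally it halves $\rho$.

Consider a phase in which all the tests are passed. Then $A=R(0)$ and $(I-A\Delta)^{-1}=I+R(\Delta)\Delta$ have norm at most $K$ with respect to $|\cdot|_s$. Therefore

$$|\tilde F-F|_s\le K\theta\sigma=\rho/8$$

everywhere. In particular, $r=|\tilde F(y)|_s$ is at most $9\rho/8$ at the start of the phase.

In each step $|v|_s\le tKr$, and

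$$|\Psi(y+v)-\Psi(y)-\Delta v|_s\le\theta|v|_s^2/(2\sigma).$$

So, as long as $r\le9\rho/8$,

$$|\tilde F(y+v)|_s\le(1-t)r+4K^4\theta^2t^2r^2/\rho\le(1-t/2)\,r .$$

The phase thus multiplies $r$ by at most $e^{-10/9}<1/3$. At its end,

$$|F(y)|_s\le3\rho/8+\rho/8=\rho/2,$$

and (16) holds with the new $\rho$.

Since each $\Phi_i$ is nonexpansive, $\Phi(y)-\Phi(y^*)=\Delta(y-y^*)$ for some $\Delta\in\mathcal S$. Then $F(y)=(I-A\Delta)(y-y^*)$. By (15) and (16),

$$|\Pi(y)-z^*|\le|y-y^*|\le H|F(y)|\le\sqrt n\,H^2\rho .$$

Stop when the right side is at most $\delta$. This takes $O(\log H+\log(2+|b|/\delta))$ completed phases. Every phase, completed or abandoned, has $O(K^4\theta^2)=O(\theta^2n^{12}\varepsilon^{-12})$ steps. □
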